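\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bJ}{\mathbf J}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title[Sharp relative utility bounds]{Sharp relative utility bounds for empirically optimal portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An investor chooses a portfolio of $d$ assets by maximizing the empirical relative utility over $n$ i.i.d.\ return vectors. For an $\alpha$-H\"older utility with $\alpha<1$, Rokhlin proved an error bound of order $\sqrt{d/n}$. Under the same assumptions we determine the worst-case error up to absolute constants, for all values of $n$, $d$, $\alpha$ and of the constants related to the utility. For fixed $\alpha<1$ its order is $\sqrt{d^{1-\alpha}/n}$ when $d\le n$, and it tends to zero if and only if $\ln d=o(n)$. We solve the same problem for concave utilities, where the H\"older exponent is in effect doubled. In particular, they have the Lipschitz rate $\sqrt{\ln d/n}$ for all $\alpha\ge 1/2$, with no logarithmic loss at the critical value. The matching lower bounds hold for arbitrary decision rules, so empirically optimal portfolios are minimax optimal in both classes.
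\end{abstract}
\keywords{Portfolio selection; Relative utility; Generalization bounds; Minimax rates; Gaussian complexity; Mutual information}
\maketitle

\section{Introduction}
We study an investor who observes $n$ independent return vectors of $d$ assets, drawn from an unknown distribution, and then selects a portfolio for one period. Following Rokhlin \cite{Rokhlin}, we divide the utility $u$ of the resulting wealth by the utility of the asset that turns out to be the best. This ratio is bounded, so no assumptions on the tails of the returns are needed. The question is how much is lost by maximizing its sample mean instead of its expectation.

The main result of \cite{Rokhlin} (Theorem 2 there) concerns utilities that are $\alpha$-H\"older with constant $K$ and satisfy $u(x)\ge x^\alpha/A$. It bounds the expected uniform deviation of the empirical utility from the true one by
\begin{equation}\label{old}
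2AK\sqrt{\frac{2\ln d}{n}}\quad(\alpha=1),\qquad CAK\sqrt{\frac{d-1}{\alpha n}}\quad(\alpha<1).
\end{equation}
The dependence on $d$ jumps as soon as $\alpha<1$. For a risk averse investor with the power utility $x^\alpha$, the bound says nothing when there are more assets than observations.

We replace (\ref{old}) by bounds that are optimal up to absolute constants in all the parameters $n,d,\alpha,AK$ (Theorems \ref{th:2} and \ref{th:3}). For fixed $\alpha$ and $AK$ their orders, truncated at 1, are as follows.
\begin{center}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
\toprule
Utility & $d\le n$ & $d\ge n$\\
\midrule
general, $\alpha<1$ & $\sqrt{d^{1-\alpha}/n}$ & $(\ln(ed/n)/n)^{\alpha/2}$\\
concave, $\alpha<1/2$ & $\sqrt{d^{1-2\alpha}/n}$ & $(\ln(ed/n)/n)^{\alpha}$\\
concave, $\alpha\ge 1/2$ & $\sqrt{\ln d/n}$ & $\sqrt{\ln d/n}$\\
\bottomrule
\end{tabular}
\smallskip
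\end{center}
The Lipschitz bound improves too: for concave $u$ the factor $AK$ becomes $\sqrt{AK}$. All upper bounds are derived from an estimate for the critical utility $\sqrt x$ (Theorem \ref{th:1}), whose proof is the main new argument.

We now describe the closest earlier work. Finite-sample guarantees for regularized expected utility maximization were obtained in \cite{Bazier,Du}. Those of \cite{Du} are logarithmic in $d$, but require a Lipschitz utility, subgaussian returns and restricted strong convexity. Approximating a convex combination by sampling is Maurey's method \cite{Pisier,Carl}. It underlies the margin bounds for voting classifiers \cite{Schapire,Gronlund,Larsen} and the estimates of local Gaussian widths of convex hulls \cite{Bellec}, where logarithms of the form $\ln(ed/s)$ also occur. For fixed $\alpha$ and $AK$, the upper bound in the first row of the table can be extracted from the entropy estimates of \cite{Carl}; our contribution to that row is the uniformity in the parameters and the minimax lower bound. That non-negativity of weights and features can reduce the sample complexity was observed for low-threshold classifiers in \cite{Sabato}. Our proof belongs to the information-theoretic approach to suprema of processes \cite{Asadi,Liu}. It uses Fernique's functional \cite{Fernique} and, as in \cite{Liu,vanHandel}, a comparison of processes at a prescribed law of the index.

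Section \ref{sec:2} fixes the model and reduces the problem to a Gaussian complexity. Section \ref{sec:3} treats the square root. The main result is proved in Section \ref{sec:4}, and its optimality in Section \ref{sec:5}. Section \ref{sec:6} is devoted to the power utility.

\section{Problem formulation}\label{sec:2}
Let $n\ge1$, $d\ge 2$, and let $\Delta=\{\nu\in\mathbb R^d:\nu\ge 0,\ \sum_j\nu_j=1\}$ be the set of portfolios. For a return vector $r\in(0,\infty)^d$ put $r^*=\max_j r^j$. The letters $C,c$ denote positive absolute constants, which may change from line to line. We work under the hypotheses of \cite[Theorem 2]{Rokhlin}.

\begin{assumption}\label{as:1}
The function $u:(0,\infty)\to(0,\infty)$ is non-decreasing, and for some $\alpha\in(0,1]$, $K>0$,
\[ |u(x)-u(y)|\le K|x-y|^\alpha,\qquad A:=\sup_{x>0}\frac{x^\alpha}{u(x)}<\infty.\]
\end{assumption}
\begin{assumption}\label{as:2}
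The vectors $r,r_1,\dots,r_n\in(0,\infty)^d$ are i.i.d.
\end{assumption}

We set $u(0)=u(0+)$. Letting $x\to\infty$ in $x^\alpha/A\le u(1)+Kx^\alpha$ shows that $AK\ge1$. The true utility, the empirical utility and their difference are
\[ U(\nu)=\E\frac{u(\langle\nu,r\rangle)}{u(r^*)},\qquad
\widehat U_n(\nu)=\frac1n\sum_{i=1}^n\frac{u(\langle\nu,r_i\rangle)}{u(r_i^*)},\qquad G_n=\widehat U_n-U.\]
Let $\nu^*$ and $\widehat\nu_n$ maximize $U$ and $\widehat U_n$ over $\Delta$. By \cite[Theorem 1 and Remark 2]{Rokhlin},
\begin{equation}\label{mean}
U(\nu^*)-\E U(\widehat\nu_n)\le\E\sup_{\nu\in\Delta}G_n(\nu),
\end{equation}
and with probability at least $1-\delta$,
\begin{equation}\label{hp}
U(\nu^*)-U(\widehat\nu_n)\le\E\sup_{\nu\in\Delta}G_n(\nu)+\sqrt{\frac2n\ln\frac2\delta}.
\end{equation}
The same bounds hold for $\widehat U_n(\widehat\nu_n)-U(\widehat\nu_n)$.

Given the sample, put
\[ x_i=r_i/r_i^*\in(0,1]^d,\qquad t_i(\nu)=\langle\nu,x_i\rangle\in(0,1],\qquad \varphi_i(t)=u(r_i^*t)/u(r_i^*).\]
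The functions $\varphi_i:[0,1]\to[0,1]$ are non-decreasing, and
\begin{equation}\label{holder}
|\varphi_i(t)-\varphi_i(t')|\le AK|t-t'|^\alpha.
\end{equation}
For a family $\psi=(\psi_1,\dots,\psi_n)$ of continuous functions on $[0,1]$ define the Gaussian complexity
\[ \Gamma(\psi)=\frac1n\E_g\sup_{\nu\in\Delta}\sum_{i=1}^n g_i\psi_i(t_i(\nu)),\]
where $g$ is a standard Gaussian vector. It is subadditive in $\psi$. Symmetrization and the usual comparison of Rademacher and Gaussian averages give
\begin{equation}\label{sym}
\E\sup_{\nu\in\Delta}G_n(\nu)\le\sqrt{2\pi}\,\E\,\Gamma(\varphi).
\end{equation}
Our estimates of $\Gamma$ will hold for arbitrary fixed $x_1,\dots,x_n\in(0,1]^d$.

\section{The square root utility}\label{sec:3}
We write $H$, $D$ and $I(\cdot\,;\cdot)$ for entropy, relative entropy and mutual information, with natural logarithms, and $\|\cdot\|$ for the Euclidean norm. In this section $\nu$ is a \emph{random} portfolio with finite support $\mathcal S\subset\Delta$. For $F:\mathcal S\to\mathbb R^N$, Fernique's functional is
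\[ w(F)=\sup\E\langle g,F(\nu)\rangle,\]
where the supremum is over all couplings of $\nu$ with a standard Gaussian vector $g\in\mathbb R^N$. We need three known facts.

\smallskip
\emph{Comparison.} If $\|F(\mu)-F(\mu')\|\le\Lambda\|F'(\mu)-F'(\mu')\|$ for all $\mu,\mu'\in\mathcal S$, then
\begin{equation}\label{comp}
w(F)\le\Lambda w(F').
\end{equation}
Indeed, by the Kantorovich duality \cite[Theorem 5.10]{Villani},
\[ w(F)=\inf_{b:\mathcal S\to\mathbb R}\Big\{\E\max_{\mu\in\mathcal S}\big(\langle g,F(\mu)\rangle-b(\mu)\big)+\E b(\nu)\Big\},\]
and for each $b$ we apply the Sudakov--Fernique inequality for Gaussian processes with equal means \cite[Theorem 2.2.3]{Adler}. The dimensions of $F$ and $F'$ may differ.

\emph{Transportation.} If $g$ is standard Gaussian and $I(g;Y)<\infty$, then there is a function $\widetilde g$ of $(g,Y)$ which is standard Gaussian, is independent of $Y$, and satisfies
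\begin{equation}\label{T2}
\E\|g-\widetilde g\|^2\le 2I(g;Y).
\end{equation}
To obtain it, apply to $g$ the map transporting its conditional law $Q$ given $Y$ (which is absolutely continuous) to the Gaussian law $\gamma$, and use Talagrand's inequality $\mathcal W_2^2(Q,\gamma)\le2D(Q\|\gamma)$ \cite{Talagrand}.

\emph{Functional representation.} For finitely valued $X,Y$ there are $Z$, independent of $X$, and a function $f$ such that $(X,f(X,Z))$ has the law of $(X,Y)$ and
\begin{equation}\label{sfrl}
H(f(X,Z)\mid Z)\le 3I(X;Y)+3.
\end{equation}
This follows from the strong functional representation lemma of Li and El Gamal \cite{Li}, whose bound, in bits, is $I(X;Y)+\log_2(I(X;Y)+1)+4$.

\smallskip
Given $\nu$, let $J_1,J_2,\dots$ be independent asset indices with distribution $\nu$. Put
\begin{equation}\label{bN}
b_N=I(\nu;J_1,\dots,J_N)=H(J_1,\dots,J_N)-NH(J_1\mid\nu).
\end{equation}
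In particular, $b_1=\E D(\nu\|\pi)\le\ln d$, where $\pi=\E\nu$.

\begin{theorem}\label{th:1}
For every finitely supported random portfolio,
\[ w\big(\sqrt{t_1},\dots,\sqrt{t_n}\big)\le C\sqrt{n(1+b_1)}.\]
\end{theorem}

If the order of magnitude of each $t_i(\nu)$ were known, the square root could be replaced by a linear function. Lemma \ref{lem:1} shows that these orders can be revealed gradually, at a total information cost of order $1+b_1$ over all scales. Lemma \ref{lem:2} handles linear functions whose coefficients are revealed in this way. Put
\[ z_{im}=2^m t_i(\nu)^{1/4},\qquad m=0,1,\dots\]

\begin{lemma}\label{lem:1}
There are functions $W_0,W_1,\dots$ of $\nu$ and non-negative functions $\widehat z_{im}$ of $W_m$ such that, with $\overline W_m=(W_0,\dots,W_m)$,
\begin{gather}
\sum_{m\ge0}16^{-m}H(\overline W_m)\le C(1+b_1),\label{ent}\\
\sum_{i=1}^n\sum_{m\ge0}\E\, z_{im}^8\one\{|z_{im}-\widehat z_{im}|>1/4\}\le Cn.\label{dist}
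\end{gather}
\end{lemma}

\emph{Proof}. Consider $P_N=I(J_1,\dots,J_N;J_{N+1},\dots,J_{2N})$, called the predictive information in \cite{Bialek}. By (\ref{bN}), $P_N=2b_N-b_{2N}$. Hence the following series telescopes:
\begin{equation}\label{tel}
\sum_{l\ge0}\frac{P_{2^l}}{2^l}=2\sum_{l\ge0}\Big(\frac{b_{2^l}}{2^l}-\frac{b_{2^{l+1}}}{2^{l+1}}\Big)\le2b_1.
\end{equation}

Fix $m$, put $N=16^m$, and form a Markov chain $\nu\to\bJ\to\nu'\to\bJ'$. Here $\bJ=(J_1,\dots,J_N)$, the portfolio $\nu'$ is drawn from the conditional law of $\nu$ given $\bJ$, and $\bJ'$ is a fresh sample of size $N$ from $\nu'$. The pairs $(\nu,\bJ)$, $(\nu',\bJ)$, $(\nu',\bJ')$ have the same law, and $(\bJ,\bJ')$ is distributed as $(J_1,\dots,J_{2N})$. By the data processing inequality,
\begin{equation}\label{cheap}
I(\nu;\bJ')\le I(\bJ;\bJ')=P_N.
\end{equation}

Let us check that $\bJ'$ still estimates $t_i(\nu)$ well. For $a,a'\ge0$ put
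\[\rho_\epsilon(a,a')=(a\vee a')^8\one\{|a-a'|>\epsilon\}.\]
If $S$ is a sum of independent $[0,1]$-valued variables and $\lambda=\E S>0$, then
\begin{equation}\label{binom}
\E\rho_{1/12}(\lambda^{1/4},S^{1/4})\le C\min\{\lambda,1/\lambda\}.
\end{equation}
For $\lambda\le1$ this follows from $\E(S\vee\lambda)^2\le\lambda+2\lambda^2$. For $\lambda\ge1$, on the event $|S^{1/4}-\lambda^{1/4}|>1/12$ we have $12|S-\lambda|\ge(S\vee\lambda)^{3/4}$, and so $(S\vee\lambda)^2\le12^{12}|S-\lambda|^{12}\lambda^{-7}$. It remains to use Rosenthal's inequality, which gives $\E|S-\lambda|^{12}\le C\lambda^6$.

Next, for any $a_0,a_1,a_2,a_3\ge0$,
\begin{equation}\label{tri}
\rho_{1/4}(a_0,a_3)\le3^8\sum_{l=0}^2\rho_{1/12}(a_l,a_{l+1}).
\end{equation}
Indeed, if $|a_0-a_3|>1/4$, then the largest step $\delta=|a_l-a_{l+1}|$ exceeds $1/12$, and all four numbers are at most $(a_l\vee a_{l+1})+2\delta\le3(a_l\vee a_{l+1})$. Apply (\ref{tri}) to the fourth roots of
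\[ Nt_i(\nu),\qquad \sum_{l=1}^N x_i^{J_l},\qquad Nt_i(\nu'),\qquad \sum_{l=1}^N x_i^{J'_l}.\]
The first root is $z_{im}$. Denote the last one by $\zeta_i(\bJ')$. By (\ref{binom}), applied conditionally on $\nu$ or on $\nu'$,
\begin{equation}\label{dm}
\E\sum_{i=1}^n\rho_{1/4}(z_{im},\zeta_i(\bJ'))\le C\sum_{i=1}^n\E\min\{z_{im}^4,z_{im}^{-4}\}.
\end{equation}
Since $z_{im}^4=16^mt_i(\nu)$, the right-hand sides sum over $m$ to at most $Cn$.

Finally, represent $\bJ'$ as $f(\nu,Z)$ according to (\ref{sfrl}). By Markov's inequality we can fix a value $z$ of $Z$ for which both the entropy of $f(\nu,z)$ and the conditional value of the left-hand side of (\ref{dm}) are at most three times their averages over $Z$. Put $W_m=f(\nu,z)$ and $\widehat z_{im}=\zeta_i(W_m)$. Then (\ref{dist}) holds, and $H(W_m)\le9P_{16^m}+9$ by (\ref{cheap}). Now (\ref{ent}) follows from (\ref{tel}) and $H(\overline W_m)\le\sum_{l\le m}H(W_l)$. \qed

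\begin{lemma}\label{lem:2}
For $m=0,\dots,M$ let $X_m$ be a matrix of non-random size with $d$ columns, whose entries are functions of $\overline W_m$. Put $F(\nu)=(X_0\nu,\dots,X_M\nu)$ and $V_j=\sum_m\|X_me_j\|^2$, where $e_j$ are the standard basis vectors. Then
\[ w(F)\le\sum_{m=0}^M\Big(2H(\overline W_m)\,\E\|X_m\nu\|^2\Big)^{1/2}+\Big(2b_1\,\E\sum_{j=1}^d\nu_jV_j\Big)^{1/2}.\]
\end{lemma}

\emph{Proof}. Take any coupling of $\nu$ with a standard Gaussian vector, split into blocks $g^0,\dots,g^M$ in the same way as $F$. Put $Y_m=(g^0,\dots,g^{m-1},\overline W_m)$. The blocks are independent, so
\[ I(g^m;Y_m)=I(g^m;\overline W_m\mid g^0,\dots,g^{m-1})\le H(\overline W_m).\]
Let $\widetilde g^m$ be given by (\ref{T2}) for the pair $(g^m,Y_m)$. By the Cauchy--Schwarz inequality, $\sum_m\E\langle g^m-\widetilde g^m,X_m\nu\rangle$ does not exceed the first term of the asserted bound.

The remaining part is $\E\sum_j\nu_jS_j$, where $S_j=\sum_m\langle\widetilde g^m,X_me_j\rangle$. The vector $\widetilde g^m$ is independent of $Y_m$, while $X_0,\dots,X_m$ and $\widetilde g^0,\dots,\widetilde g^{m-1}$ are functions of $Y_m$. Successive conditioning gives $\E\exp(\lambda S_j-\lambda^2V_j/2)=1$ for $\lambda>0$. The Gibbs variational inequality reads
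\[ \sum_j\nu_j(\lambda S_j-\lambda^2V_j/2)\le D(\nu\|\pi)+\ln\sum_j\pi_je^{\lambda S_j-\lambda^2V_j/2}.\]
By Jensen's inequality the expectation of the right-hand side is at most $b_1$. Divide by $\lambda$ and optimize over $\lambda$. \qed

\medskip
\emph{Proof of Theorem \ref{th:1}}. Call a pair $(i,m)$ bad if $|z_{im}-\widehat z_{im}|>1/4$. For $k\ge0$ define
\[ \tau_{ik}=\inf\{m\ge k:\widehat z_{im}\le2^{m-k}+1\},\]
and let $B_{im}$ be the event that $\tau_{ik}=m$ for some $k$. We claim that
\begin{equation}\label{alt}
\text{on }B_{im}\text{ either }z_{im}\le3,\text{ or }(i,m)\text{ is bad, or }m\ge1\text{ and }(i,m-1)\text{ is bad.}
\end{equation}
Suppose that $\tau_{ik}=m$ and neither pair is bad. If $m=k$, then $z_{im}\le9/4$. If $m>k$, we get a contradiction:
\[ 2^{m-k}+\tfrac54\ge z_{im}=2z_{i,m-1}>2\big(2^{m-1-k}+\tfrac34\big).\]

The set $\mathcal S$ is finite and $z_{im}\to\infty$ as $m\to\infty$. Hence (\ref{dist}) implies that there are no bad pairs with large $m$. By (\ref{alt}) all finite $\tau_{ik}$ are therefore bounded by a non-random $M$. Also, if $t_i(\nu)\le16^{-k}$, then $z_{im}\le2^{m-k}$ for all $m$, and so $\tau_{ik}<\infty$.

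For $m\le M$ let $X_m$ be the matrix with rows
\[ 4^k\one\{\tau_{ik}=m\}\,x_i,\qquad 1\le i\le n,\quad 0\le k\le m.\]
It is a function of $\overline W_m$. Define $F$ as in Lemma \ref{lem:2}; its coordinates are indexed by $(i,k,m)$. Fix $\mu,\mu'\in\mathcal S$ and $i$, and suppose that $t=t_i(\mu)\ge t'=t_i(\mu')$. Choose $k$ with $16^{-k-1}<t\le16^{-k}$, and let $m<\infty$ be the value of $\tau_{ik}$ at $\mu$. The $(i,k,m)$-th coordinate of $F(\mu)$ is $4^kt$, and that of $F(\mu')$ is $4^kt'$ or $0$. They differ by at least
\[ 4^k(t-t')\ge4^k\sqrt t\,(\sqrt t-\sqrt{t'})\ge(\sqrt t-\sqrt{t'})/4.\]
Summing the squares over $i$ and using (\ref{comp}), we obtain $w(\sqrt{t_1},\dots,\sqrt{t_n})\le4w(F)$.

Since $(x_i^j)^2\le x_i^j$ and $\sum_{k\le m}16^k\le2\cdot16^m$,
\[ \sum_j\nu_jV_j+\sum_m16^m\|X_m\nu\|^2\le2\sum_{i,m}(z_{im}^4+z_{im}^8)\one_{B_{im}}.\]
The expectation of the right-hand side is at most $Cn$. Indeed, for each $i$ the terms with $z_{im}\le3$ are bounded by geometric series, and the other terms are controlled by (\ref{alt}), (\ref{dist}) and $z_{im}=2z_{i,m-1}$. Lemma \ref{lem:2}, the Cauchy--Schwarz inequality and (\ref{ent}) now give
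\[ w(F)\le C\Big(n\sum_m16^{-m}H(\overline W_m)\Big)^{1/2}+C\sqrt{nb_1}\le C\sqrt{n(1+b_1)}.\qquad\qed\]

\section{Utility bounds}\label{sec:4}
Put $\ell(s)=\ln(ed/s)$. The function $s\ell(s)$ is strictly increasing on $[1,d]$ and equals $d$ at $s=d$. For $\beta>0$ and $L\ge1$ define
\begin{equation}\label{Psi}
\Psi_\beta(n,d,L)=\max_{s\in[1,d]}\ \min\{1,Ls^{-\beta}\}\cdot\min\Big\{1,\sqrt{s\ell(s)/n}\Big\}.
\end{equation}
If $\beta\ge1/2$, the maximized function is non-decreasing for $s\le L^{1/\beta}$ and non-increasing afterwards. Thus
\begin{equation}\label{large}
\Psi_\beta(n,d,L)=\min\Big\{1,\sqrt{s\ell(s)/n}\Big\}\quad\text{with}\quad s=\min\{d,L^{1/\beta}\},\qquad\beta\ge1/2.
\end{equation}
The following theorem is our main result.

\begin{theorem}\label{th:2}
Under Assumptions \ref{as:1} and \ref{as:2},
\begin{equation}\label{main1}
\E\sup_{\nu\in\Delta}G_n(\nu)\le C\,\Psi_{\alpha/2}(n,d,AK).
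\end{equation}
If, in addition, $u$ is concave, then
\begin{equation}\label{main2}
\E\sup_{\nu\in\Delta}G_n(\nu)\le C\,\Psi_{\alpha}(n,d,AK).
\end{equation}
In particular, for concave $u$ and $\alpha\ge1/2$ the bound is at most $C(AK)^{1/(2\alpha)}\sqrt{\ln d/n}$.
\end{theorem}

We first localize Theorem \ref{th:1}, and then record a consequence of monotonicity.

\begin{lemma}\label{lem:3}
If $|\psi_i|\le h$ and $|\psi_i(t)-\psi_i(t')|\le\Lambda|\sqrt t-\sqrt{t'}|$ for all $i$, then for every $s\in[1,d]$,
\[ \Gamma(\psi)\le C(h\sqrt s+\Lambda)\sqrt{\ell(s)/n}.\]
\end{lemma}

\emph{Proof}. Put $F(\nu)=(\psi_i(t_i(\nu)))_{i\le n}$. By continuity it suffices to bound the expected maximum of $\langle g,F\rangle$ over a finite subset of $\Delta$. Let $\nu=\nu(g)$ be a maximizer, let $N=\lceil s\rceil$, and let $\bJ=(J_1,\dots,J_N)$ be sampled from $\nu$, independently of $g$ given $\nu$. The vector of counts of $\bJ$ is a sufficient statistic for $\nu$, so
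\[ I(g;\bJ)\le b_N\le\ln\binom{d+N-1}{N}\le N\ln\frac{2ed}{N}\le2N\ell(s).\]
Take $\widetilde g$ from (\ref{T2}) with $Y=\bJ$. Then $\E\langle g-\widetilde g,F(\nu)\rangle\le h\sqrt{2nb_N}$.

Conditionally on $\bJ$ the vector $\widetilde g$ is standard Gaussian. Apply (\ref{comp}) and Theorem \ref{th:1} to the conditional law of $\nu$, and then use Jensen's inequality:
\[ \E\langle\widetilde g,F(\nu)\rangle\le C\Lambda\sqrt{n\big(1+I(\nu;J_{N+1}\mid\bJ)\big)}.\]
The increments $b_{l+1}-b_l=H(J_{l+1}\mid J_1,\dots,J_l)-H(J_1\mid\nu)$ are non-increasing by exchangeability. Hence $I(\nu;J_{N+1}\mid\bJ)=b_{N+1}-b_N\le b_N/N\le2\ell(s)$. Since $\ell(s)\ge1$ and $N\le2s$, the lemma follows. \qed

\begin{lemma}\label{lem:4}
Let $v_i:[0,1]\to\mathbb R$ be continuous and non-decreasing, and suppose that $n^{-1}\sum_iv_i(t_i(\nu))^4\le h^4$ on a non-empty set $T\subset\Delta$. Then
\[ \frac1n\E\sup_{\nu\in T}\Big|\sum_{i=1}^ng_iv_i(t_i(\nu))\Big|\le Ch\sqrt{d/n}.\]
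\end{lemma}

\emph{Proof}. Write $v_i=\int_0^\infty(\one\{v_i>y\}-\one\{v_i<-y\})\,dy$ and fix $y>0$. The condition $v_i(t_i(\nu))>y$ has the form $\sum_j\nu_j(x_i^j-c_i)>0$, where $c_i$ does not depend on $\nu$. So the family of vectors $(\one\{v_i(t_i(\nu))>y\})_{i\le n}$, $\nu\in T$, has VC dimension at most $d$. Its $\epsilon$-covering numbers in the norm $n^{-1/2}\|\cdot\|$ are then at most $(2/\epsilon)^{Cd}$ for $\epsilon<1$ \cite[Theorem 8.3.18]{Vershynin}. By Markov's inequality it lies in the ball of radius $\rho=\min\{1,h^2/y^2\}$ around zero. Dudley's integral bounds the contribution of the level $y$ by
\[ C\sqrt{d/n}\int_0^\rho\sqrt{\ln(2/\epsilon)}\,d\epsilon\le C\sqrt{d/n}\,\min\{1,(h/y)^{3/2}\}.\]
The sets $\{v_i<-y\}$ are treated in the same way. Integrate over $y$. \qed

\medskip
\emph{Proof of Theorem \ref{th:2}}. We will show that if $\varphi_i:[0,1]\to[0,1]$ are non-decreasing and
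\begin{equation}\label{hell}
|\varphi_i(t)-\varphi_i(t')|\le B|\sqrt t-\sqrt{t'}|^{2\beta},\qquad B\ge1,\quad0<\beta\le1/2,
\end{equation}
then
\begin{equation}\label{goal}
\Gamma(\varphi)\le C\Psi,\qquad\Psi:=\Psi_\beta(n,d,B).
\end{equation}

Let us see why this suffices. Put $L=AK$. By (\ref{holder}), condition (\ref{hell}) holds with $\beta=\alpha/2$, $B=2L$. If $u$ is concave, then for $t'<t$,
\[ \varphi_i(t)-\varphi_i(t')\le\frac{t-t'}{t}\big(\varphi_i(t)-\varphi_i(0)\big)\le2\,\frac{\sqrt t-\sqrt{t'}}{\sqrt t}\min\{1,Lt^\alpha\}.\]
For $\alpha\le1/2$ the last fraction does not exceed its $2\alpha$-th power, which gives (\ref{hell}) with $\beta=\alpha$, $B=2L$. For $\alpha>1/2$ we have $\min\{1,Lt^\alpha\}\le L^{1/(2\alpha)}\sqrt t$, which gives (\ref{hell}) with $\beta=1/2$, $B=2L^{1/(2\alpha)}$; here $\Psi_{1/2}(n,d,L^{1/(2\alpha)})=\Psi_\alpha(n,d,L)$ by (\ref{large}). Doubling the last argument of $\Psi_\beta$ at most doubles its value. So (\ref{goal}) and (\ref{sym}) imply (\ref{main1}) and (\ref{main2}). The last assertion of the theorem follows from (\ref{large}).

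To prove (\ref{goal}), put
\[ h(s)=Bs^{-\beta},\qquad\Lambda(s)=\sqrt s\,h(s),\qquad s_0=B^{1/\beta},\]
and let $s_*$ be the least $s\in[1,d]$ with $s\ell(s)\ge\min\{n,d\}$. If $s_0\ge s_*$, then $\Psi\ge\min\{1,\sqrt{d/n}\}$, and (\ref{goal}) follows from $\Gamma(\varphi)\le1$ and Lemma \ref{lem:4} with $h=1$. Assume from now on that $s_0<s_*$. Then $s_*\ell(s_*)=\min\{n,d\}$, and
\begin{equation}\label{each}
\Lambda(s)\sqrt{\ell(s)/n}\le\Psi,\qquad s_0\le s\le s_*.
\end{equation}

Consider the regularizations
\[ \varphi_i^s(t)=\min_{t'\in[0,1]}\big\{\varphi_i(t')+\Lambda(s)|\sqrt t-\sqrt{t'}|\big\}.\]
They are non-negative and $\Lambda(s)$-Lipschitz in $\sqrt t$. They are non-decreasing: if $t'$ is optimal at some point, then $\min\{t',t\}$ gives no larger value at any smaller point $t$. Moreover, for $\delta\ge0$,
\begin{equation}\label{affine}
B\delta^{2\beta}=h(s)(\sqrt s\,\delta)^{2\beta}\le h(s)+\Lambda(s)\delta,
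\end{equation}
and therefore $0\le\varphi_i-\varphi_i^s\le h(s)$.

If $\beta=1/2$, put $N=1$ and $s_1=s_*$. Otherwise let $q=2^{1/(1/2-\beta)}$, let $N\ge1$ be the least integer with $s_*q^{-N}\le s_0$, and put $s_j=s_*q^{j-N}$ for $1\le j\le N$. In both cases $\Lambda(s_{j+1})\le2\Lambda(s_j)$ for $0\le j<N$. Decompose
\[ \varphi=\varphi^{s_0}+\sum_{j=0}^{N-1}(\varphi^{s_{j+1}}-\varphi^{s_j})+\chi,\qquad\chi=\varphi-\varphi^{s_*}.\]
The first term is bounded by $1=h(s_0)$. The $j$-th difference is bounded by $h(s_j)$ and is $3\Lambda(s_j)$-Lipschitz in $\sqrt t$. Lemma \ref{lem:3} with $s=s_j$ yields
\[ \Gamma(\varphi)\le C\sum_{j=0}^{N-1}\Lambda(s_j)\sqrt{\ell(s_j)/n}+\Gamma(\chi).\]
For $1\le j<N$ we have $\Lambda(s_j)=2^{j+1-N}\Lambda(s_{N-1})$ and $\ell(s_j)=\ell(s_*)+(N-j)\ln q\le(N-j)\ell(s_{N-1})$. Using (\ref{each}) at $s_0$ and $s_{N-1}$, we see that the sum is at most $C\Psi$.

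It remains to estimate $\Gamma(\chi)$. Put $h=h(s_*)$. If $n\le d$, then $\Gamma(\chi)\le h\le\Psi$ by (\ref{each}). Let $d<n$, so that $s_*=d$ and $h\sqrt{d/n}\le\Psi$. There are at most $4^d$ portfolios $\mu$ with weights in $d^{-1}\mathbb Z$. We claim that the corresponding sets
\[ T_\mu=\Big\{\nu\in\Delta:\frac1n\sum_{i=1}^nd^2\big(\sqrt{t_i(\nu)}-\sqrt{t_i(\mu)}\big)^4\le4\Big\}\]
cover $\Delta$. Indeed, let $\mu$ be the empirical distribution of $d$ independent indices drawn from a fixed $\nu$. Then $S=d\,t_i(\mu)$ is a sum of independent $[0,1]$-valued variables with $\E S=\lambda=d\,t_i(\nu)$, and
\[ \E(\sqrt S-\sqrt\lambda)^4\le\min\{\E(S-\lambda)^2,\ \lambda^{-2}\E(S-\lambda)^4\}\le\min\{\lambda,3+1/\lambda\}\le4.\]
So $\nu\in T_\mu$ for some realization of $\mu$.

By (\ref{affine}) and the Lipschitz property of $\varphi_i^d$, both $v_i=\varphi_i-\varphi_i(t_i(\mu))$ and $v_i=\varphi_i^d-\varphi_i^d(t_i(\mu))$ satisfy the hypothesis of Lemma \ref{lem:4} on $T_\mu$, with $3h$ in place of $h$. Hence
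\[ Y_\mu=\frac1n\sup_{\nu\in T_\mu}\sum_ig_i\chi_i(t_i(\nu))\]
has expectation at most $Ch\sqrt{d/n}$. As $|\chi_i|\le h$, it is an $h/\sqrt n$-Lipschitz function of $g$. Gaussian concentration and the maximal inequality for subgaussian variables give
\[ \Gamma(\chi)=\E\max_\mu Y_\mu\le Ch\sqrt{d/n}+h\sqrt{2d\ln4/n}\le C\Psi.\qquad\qed\]

\begin{remark}\label{rem:1}
For $\beta<1/2$ the bound has the simple majorant
\[ \Psi_\beta(n,d,L)\le L\min\bigg\{\Big(\frac{\ln(ed)}{n}\Big)^\beta,\ \sqrt{\frac{d^{1-2\beta}}{(1-2\beta)n}}\bigg\}.\]
The first estimate follows from $\min\{1,x\}\le x^{2\beta}$. The second follows from
\[ s^{1-2\beta}\ell(s)\le\frac{\bar s^{\,1-2\beta}\ell(\bar s)}{1-2\beta},\qquad1\le s\le\bar s\le d,\]
which holds since $(1+y)e^{-\kappa y}\le1/\kappa$ for $y\ge0$, $0<\kappa\le1$. The same inequality shows that for fixed $\beta<1/2$ and $L$ the maximum in (\ref{Psi}) is attained, up to a constant factor, at $s_*$. We have $s_*=d$ for $d\le n$ and $s_*\asymp\max\{1,n/\ln(ed/n)\}$ for $d\ge n$. Together with (\ref{large}) this gives the table in the introduction.
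\end{remark}

\begin{remark}
We always have $\Psi_\beta\le\sqrt{d/n}$, so even the factor $AK/\sqrt\alpha$ in (\ref{old}) can be dropped. For $\alpha=1$ inequality (\ref{main1}) contains the first bound in (\ref{old}), apart from its numerical constant. High-probability versions of all these bounds follow from (\ref{hp}).
\end{remark}

\section{Lower bounds}\label{sec:5}
A decision rule is any measurable, possibly randomized, map $(r_1,\dots,r_n)\mapsto\widetilde\nu\in\Delta$. It may depend on $u$.

\begin{theorem}\label{th:3}
Let $n\ge1$, $d\ge2$, $\alpha\in(0,1]$ and $L\ge1$. There is a utility satisfying Assumption \ref{as:1} with $AK\le L$ such that for every decision rule, for some distribution of returns,
\[ U(\nu^*)-\E U(\widetilde\nu)\ge c\,\Psi_{\alpha/2}(n,d,L).\]
The same is true with a concave utility and $\Psi_\alpha$ in place of $\Psi_{\alpha/2}$.
\end{theorem}

By (\ref{mean}), it follows that both (\ref{main1}) and (\ref{main2}) are sharp, and that $\widehat\nu_n$ is minimax optimal up to an absolute constant in both classes.

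\medskip
\emph{Proof}. We use Assouad's method \cite[Chapter 2]{Tsybakov}. Let $\beta=\alpha/2$ in the general case and $\beta=\alpha$ in the concave case. Let $s$ attain the maximum in (\ref{Psi}); for $\beta\ge1/2$ take $s$ from (\ref{large}). Let $p$ be the largest power of two not exceeding $\max\{1,s/2\}$, and put
\[ q=\lfloor\log_2(d/p)\rfloor\ge1,\quad k=pq,\quad h=\min\{1,Lp^{-\beta}\},\quad\varepsilon=\tfrac1{100}\min\{1,\sqrt{k/n}\}.\]
Then $s/4\le p\le s$ and $\ell(s)\le1+(q+1)\ln2\le3q$. Consequently,
\begin{equation}\label{heps}
\Psi_\beta(n,d,L)\le4h\min\{1,\sqrt{k/n}\}=400\,h\varepsilon.
\end{equation}

Label $p2^q\le d$ assets by the pairs $(a,v)\in\{1,\dots,p\}\times\{-1,1\}^q$. The other assets duplicate the first one and can be ignored. For $\sigma\in\{-1,1\}^{p\times q}$ draw $(b,l)$ uniformly from $\{1,\dots,p\}\times\{1,\dots,q\}$, and then a sign $\xi$ with mean $\varepsilon\sigma_{bl}$. The return vector will be a function of $(b,l,\xi)$, and $U_\sigma$ will denote the true utility.

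Let $\sigma$ be uniformly distributed. The relative entropy between the laws of the samples for two values of $\sigma$ differing in one entry is at most $(n/k)\,\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le4n\varepsilon^2/k$. By Pinsker's inequality, every randomized statistic $T$ with $|T|\le16$ satisfies, for all $b,l$,
\begin{equation}\label{assouad}
\E\,\sigma_{bl}T\le16\,\varepsilon\sqrt{2n/k}\le1/4.
\end{equation}

\emph{General case.} Let $\clip$ be the projection onto $[-1,1]$, and put
\[ u(x)=\max\Big\{x^\alpha,\ 2+\frac h8\clip\big(\sqrt p\,(4x-3)\big)\Big\}.\]
The second function grows linearly by $h/4$ on an interval of length $1/(2\sqrt p)$, so its $\alpha$-H\"older constant is $(h/4)(2\sqrt p)^\alpha\le L$. Thus we can take $K=L$, and $A=1$. On $(0,1]$ the utility coincides with the second function, and $u(1)\le3$.

Let $O$ be an orthogonal $p\times p$ matrix with entries $\pm p^{-1/2}$ (a normalized Hadamard matrix), and let
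\[ r^{(a,v)}=(3+\xi\sqrt p\,O_{ab}v_l)/4\in\{1/2,1\}.\]
Then $r^*=1$ and
\[ u(1)U_\sigma(\nu)=2+\frac{h\varepsilon}{8k}\sum_{b,l}\sigma_{bl}T_{bl}(\nu),\qquad T_{bl}(\nu)=\clip\Big(p\sum_{a,v}\nu_{a,v}O_{ab}v_l\Big).\]
To construct a good portfolio, put $y=\clip(O\sigma)$ entrywise and
\[ \nu^\sigma_{a,v}=\frac1p\prod_{l=1}^q\frac{1+v_ly_{al}}2.\]
Then $T(\nu^\sigma)=\clip(O^\top y)$. The entries of $O\sigma$ have fourth moments at most 3, and $|x-\clip x|\le x^2/4$. In the Frobenius norm,
\[ \E\|T(\nu^\sigma)-\sigma\|^2\le\E\|O^\top y-\sigma\|^2=\E\|y-O\sigma\|^2\le3k/16.\]
It follows that $k^{-1}\E\sum_{b,l}\sigma_{bl}T_{bl}(\nu^\sigma)\ge1-\sqrt3/4>1/2$. For $\widetilde\nu$ the same quantity is at most $1/4$ by (\ref{assouad}). So the estimation error, averaged over $\sigma$, is at least $h\varepsilon/96$, and (\ref{heps}) applies.

\emph{Concave case.} Put
\[ u(x)=1+\min\{hpx,\ Lx^\alpha,\ 1+x^\alpha\}.\]
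This function is concave and non-decreasing, and $u(x)-u(0)\le Lx^\alpha$. By concavity we can take $K=L$. Since $hp\ge1$, we have $u(x)\ge x^\alpha$, that is, $A\le1$. Also $u(1)\le3$, and $u(x)=1+hpx$ for $x\le1/p$. Furthermore,
\begin{equation}\label{sat}
u(x)-1\le h\min\{px,2\sqrt{px}\},\qquad0\le x\le1.
\end{equation}
Only the second bound for $px>1$ needs checking. If $h=1$, use $u(x)-1\le2$. If $h<1$, then $\alpha<1/2$ by the choice of $s$, and $Lx^\alpha=h(px)^\alpha\le h\sqrt{px}$.

Allow zero returns for a moment, and let
\begin{equation}\label{market}
r^{(a,v)}=\one\{a=b\}(1+\xi v_l)/2.
\end{equation}
Again $r^*=1$. Put
\[ m_b=p\sum_v\nu_{b,v},\qquad Y_{bl}=p\sum_v\nu_{b,v}v_l,\qquad T_{bl}(\nu)=Y_{bl}\one\{m_b\le16\}.\]
Then $|T_{bl}|\le16$ and $p\langle\nu,r\rangle=(m_b+\xi Y_{bl})/2\le m_b$. Use the first bound in (\ref{sat}) if $m_b\le16$, and the second otherwise. In both cases $u(\langle\nu,r\rangle)-1\le h(m_b+\xi T_{bl})/2$. The average of $m_b$ over $b$ is 1, so
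\[ u(1)U_\sigma(\nu)\le1+\frac h2+\frac{h\varepsilon}{2k}\sum_{b,l}\sigma_{bl}T_{bl}(\nu).\]
The portfolio with weights $1/p$ on the assets $(b,(\sigma_{bl})_{l\le q})$, $b\le p$, has $u(1)U_\sigma=1+h/2+h\varepsilon/2$. By (\ref{assouad}) the average estimation error is at least $h\varepsilon/8$. Finally, replace the zeros in (\ref{market}) by $\eta\in(0,1)$. This changes $U_\sigma$ by at most $L\eta^\alpha$ and does not affect (\ref{assouad}). Take $\eta$ small and use (\ref{heps}). \qed

\section{Power utility}\label{sec:6}
The utilities in Theorem \ref{th:3} depend on $n$ and $d$. For the uniform deviation, the concave bound is already attained by $u(x)=x^\alpha$, for which $A=K=1$.

\begin{theorem}\label{th:4}
Let $u(x)=x^\alpha$, $\alpha\in(0,1]$. Then
\[ c\,\Psi_\alpha(n,d,1)\le\sup_{\mathsf P}\E\sup_{\nu\in\Delta}G_n(\nu)\le C\,\Psi_\alpha(n,d,1),\]
where $\mathsf P$ runs over all distributions of returns.
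\end{theorem}

\emph{Proof}. The upper bound is (\ref{main2}). Take $p,q,k$ and $h=p^{-\alpha}$ from the previous proof with $\beta=\alpha$, $L=1$, and consider the returns (\ref{market}) with a symmetric sign $\xi$. A portfolio with weights $1/p$ on assets $(b,v(b))$, $b\le p$, has relative utility $h(1+\xi v_l(b))/2$. Choosing the signs $v_l(b)$ in the best way, we get
\[ \sup_{\nu\in\Delta}G_n(\nu)\ge\frac h{2n}\sum_{b,l}|S_{bl}|,\qquad S_{bl}=\sum_{i=1}^n\xi_i\one\{(b_i,l_i)=(b,l)\}.\]
With $\lambda=n/k$ we have $\E S_{bl}^2=\lambda$ and $\E S_{bl}^4\le\lambda+3\lambda^2$. H\"older's inequality gives $\E|S_{bl}|\ge\lambda/\sqrt{1+3\lambda}$. Hence $\E\sup G_n\ge(h/4)\min\{1,\sqrt{k/n}\}$. Remove the zero returns as before and apply (\ref{heps}). \qed

\medskip
By Remark \ref{rem:1}, the power utility admits a distribution-free uniform deviation bound of order $\sqrt{\ln d/n}$ exactly when $\alpha\ge1/2$, that is, when the relative risk aversion $1-\alpha$ is at most $1/2$.

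\section{Conclusion}
We have found, up to absolute constants, the worst-case error of empirically optimal portfolios for H\"older utilities and for concave H\"older utilities, assuming only that the returns are i.i.d. In both classes no other decision rule has a better worst-case order. For fixed $\alpha$ and $AK$, the number of assets may grow at any subexponential rate in the sample size.

Two questions are left open.
\begin{itemize}
\item Theorem \ref{th:4} concerns the uniform deviation. For a fixed strictly concave utility the estimation error can be smaller, and we have not determined its order for $x^\alpha$.
\item The absolute constants in our upper bounds are large. Numerical applications would need a more economical proof of Theorem \ref{th:1}.
\end{itemize}

\end{document}
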